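# Sharp limits of quadratic outer approximations in data-driven mode detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost when the active mode of an unknown switched linear system with $n$ states is detected through quadratic outer approximations. A mode is discarded when no system explains both its pre-collected data, which define a bounded matrix ellipsoid, and $T$ online samples, whose noise is bounded sample by sample in the Euclidean norm. The loss of a test is the ratio between the largest online noise bounds at which the exact test and the given test discard the mode, with the pre-collected set held fixed. For the multiplier test of Eising, Liu, Martínez and Cortés, with optimal multipliers and any number of inputs, the worst-case loss is exactly $\sqrt n$ when $T\ge 2n$. For $T\le n$ it is at most $\sqrt T$, with equality if and only if a Hadamard matrix of order $T$ exists. Better approximations do not remove the loss. With $n$ inputs and unrestricted $T$, the best test based on $k\le n$ convex quadratic matrix inequalities has worst-case loss of order $\sqrt{n/k}$, and exactly $\sqrt n$ for $k=1$. Finally, in a single-input example with bounded input and noise uniform on a sphere, the exact test needs at most 256 samples in expectation, while the multiplier test needs exponentially many in $n$.

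## I. Introduction

A controller for a switched system with a hidden switching signal has to infer the active mode from what it measures. When the modes are known only through noisy experiments, this inference proceeds by elimination. Each mode is represented by the set of linear systems that could have produced its pre-collected data. It is discarded when no member of that set could also have produced the online samples.

Eising, Liu, Martínez and Cortés [1] build a stabilizing switched controller on this principle. Since every online sample adds a constraint, they replace the online constraints by a nonnegative combination, which is a single quadratic matrix inequality (QMI). They note that the resulting tests are conservative without quantifying by how much, and their stability theorem takes short detection phases as a hypothesis. We ask how large the loss is, and whether a better choice of QMIs could avoid it.

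*Literature review:* The theory of sets defined by QMIs is developed in [2], and their smallest enclosing balls are found in [3]. Bisoffi, De Persis and Tesi [4] compare sample-wise and energy bounds on the noise, using one multiplier per sample for controller design. More recent work refines the description of such noise [5], approximates Minkowski sums of matrix ellipsoids [6], and introduces Frobenius-norm noise models [7]. Design methods of this kind ask whether an inequality holds for *all* consistent systems, as do the classical tightness bounds for robust linear matrix inequalities [8].

Mode detection asks instead whether *some* system satisfies all constraints, and so belongs to model invalidation [9]. For two ordinary ellipsoids, a scalar search decides this question [10]. Convergence rates of exact set-membership estimation under random noise are given in [11]. To our knowledge, neither the worst-case loss of the tests in [1] nor a lower bound for detection with arbitrary QMI approximations was known.

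Several of our tools come from other areas. The identity behind Lemma III.1 is due to Fuchs and Caves [12], and a closely related simultaneous decomposition appears in Pisier and Shlyakhtenko [13, Prop. 1.7]. Our first example is inspired by Arveson's distance formula for triangular operators [14], and the second uses Kashin's subspaces [15]. The sample selection in Proposition IV.1 combines a maximum-volume argument [16] with the greedy construction of core-sets [17].

*Statement of contributions:* We measure conservatism in the online noise bound, keeping the bounded set obtained from the pre-collected data fixed.

We first show that one multiplier is lossless for two energy-bounded data sets. Hence the two parameterized conditions of [1] are equivalent, and all of their loss comes from merging the online samples.

We then allow any $k$ convex QMIs that contain the online set, chosen after all data are known. For systems with $n$ states and $n$ inputs, $k\le n$ and unrestricted data length, the worst-case loss lies between $\frac12\sqrt{n/k}$ and $7\sqrt{n/k}$. It equals $\sqrt n$ for $k=1$, a value the multiplier test already attains. The lower bounds come from two-mode systems that satisfy the initialization assumptions of [1], and they hold for every input sequence obeying an amplitude constraint.

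Next, we characterize exactly when the multiplier test with $T$ samples has worst-case loss $\sqrt{\min\{n,T\}}$. Lastly, we give an example with bounded input and random noise in which that test is exponentially slower than the exact one. All of these results concern detection. They do not assert that the example systems are hard to stabilize.

## II. Problem formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Further, $\langle M,N\rangle=\operatorname{tr}(M^\top N)$, the $e_j$ are the standard basis vectors, and $\mathcal S_T$ is the probability simplex in $\mathbb R^T$.

Consider the switched system
$$x(t+1)=\hat A_{\sigma(t)}x(t)+\hat B_{\sigma(t)}u(t)+w(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Put $d=n+m$ and identify a system with $\Theta=[A\ \ B]\in\mathbb R^{n\times d}$.

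For each mode $i$, an initialization experiment of length $T^i$ provides a matrix $H^i$ of state-input pairs and a matrix $X^i_+$ of successor states. With a noise energy bound $Q^i\succeq0$, the consistent systems form the set
$$\Sigma^i=\{\Theta:\ (X_+^i-\Theta H^i)(X_+^i-\Theta H^i)^\top\preceq Q^i\}.\tag{2}$$

**Assumption 1 (Initialization data).** Each $\Sigma^i$ is nonempty and each $H^i$ has full row rank.

The rank condition is also imposed in the spectral test of [1, Lemma IV.10]. Define
$$Z=X_+^i(H^i)^\dagger,\qquad R=(H^iH^{i\top})^{-1/2},\qquad L=\big(Q^i-(X^i_+-ZH^i)(X^i_+-ZH^i)^\top\big)^{1/2}.$$
Completing the square turns the inequality in (2) into $(\Theta-Z)R^{-2}(\Theta-Z)^\top\preceq L^2$. Therefore, cf. [2],
$$\Sigma^i=\{Z+L\Delta R:\ \|\Delta\|\le1\}.\tag{3}$$
We call any set of the form (3) a *matrix ellipsoid*.

Online, we observe $z_t=(x(t),u(t))$ and $y_t=x(t+1)$ for $t=0,\dots,T-1$, and we know that $\|w(t)\|\le q$. For $\alpha\in\mathcal S_T$, define
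$$r_t(\Theta)=y_t-\Theta z_t,\qquad E_\alpha(\Theta)=\big[\sqrt{\alpha_0}\,r_0(\Theta)\ \cdots\ \sqrt{\alpha_{T-1}}\,r_{T-1}(\Theta)\big].$$
The online set and its outer approximation from [1] are
$$\Sigma^{\rm on}_q=\{\Theta:\ \|r_t(\Theta)\|\le q\ \ \forall t\}\ \subseteq\ \Sigma_q^{\rm on}(\alpha)=\{\Theta:\ E_\alpha(\Theta)E_\alpha(\Theta)^\top\preceq q^2I\}.\tag{4}$$
Our lower bounds cover a much larger class of approximations.

**Definition II.1 (Elementary sets).** A set of matrices is *elementary* if it has the form
$$\mathcal E=\{\Theta:\ \mathcal L(\Theta):=J+F^\top\Theta G+G^\top\Theta^\top F\succeq0\},\tag{5}$$
where $J=J^\top$, $F$ and $G$ have any compatible sizes.

Every QMI $N_{11}+\Theta N_{21}+N_{21}^\top\Theta^\top+\Theta N_{22}\Theta^\top\succeq0$ with $N_{22}\preceq0$, which we call a *convex QMI*, defines an elementary set. To see this, take a Schur complement with $J=\operatorname{diag}(N_{11},I)$, $F=[I\ \ 0]$ and $G=[N_{21}\ \ (-N_{22})^{1/2}]$.

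**Definition II.2 (Tests and thresholds).** Fix a mode and write $\Sigma=\Sigma^i$. At noise bound $q$, the mode is discarded by

- the *exact test* if $\Sigma\cap\Sigma_q^{\rm on}=\varnothing$;
- the *multiplier test* if $\Sigma\cap\Sigma^{\rm on}_q(\alpha)=\varnothing$ for some $\alpha\in\mathcal S_T$;
- the *$k$-set test* if $\Sigma\cap\mathcal E_1\cap\dots\cap\mathcal E_k=\varnothing$ for some elementary sets $\mathcal E_j\supseteq\Sigma_q^{\rm on}$.

The *thresholds* $q_{\rm ex}$, $q_{\rm mul}$ and $q_k$ are the suprema of the $q>0$ at which these tests discard the mode, with $\Sigma$ and the samples fixed and $\sup\varnothing=0$.

Thus
$$q_{\rm ex}=\min_{\Theta\in\Sigma}\max_t\|r_t(\Theta)\|,\qquad q_{\rm mul}=\max_{\alpha\in\mathcal S_T}\min_{\Theta\in\Sigma}\|E_\alpha(\Theta)\|,\tag{6}$$
and $q_{\rm mul}\le q_1\le q_2\le\dots\le q_{\rm ex}$.

The multiplier test is condition (i) of [1, Lemma IV.9]. It succeeds whenever any of the online tests in [1, Sec. IV-B] does, including Algorithm 2 there, which uses uniform weights. The $k$-set test succeeds whenever any method that replaces $\Sigma^{\rm on}_q$ by $k$ enclosing convex QMIs does, however they are computed.

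**Problem 1 (Worst-case conservatism).** Determine how large $q_{\rm ex}/q_{\rm mul}$ and $q_{\rm ex}/q_k$ can be.

Our upper bounds hold for all matrix ellipsoids and all samples. Our examples satisfy further requirements, which place them within the setting of [1]. Fix any $\lambda\in(0,1)$ and $q_0>0$.

**Definition II.3 (Admissible systems).** A system (1) with initialization data is *admissible* if Assumption 1 holds and:

(i) each mode is controllable, its data form a single noise-free trajectory, and $Q^i=q_0^2T^iI$;

(ii) for each $i$, there are $K_i$ and $P_i\succ0$ with $(A+BK_i)^\top P_i(A+BK_i)\prec\lambda^2P_i$ on $\Sigma^i$;

(iii) the sets $\Sigma^i$ are pairwise disjoint.

Items (ii) and (iii) are Assumptions 2 and 3 of [1].

Section III describes when a matrix ellipsoid misses one elementary set. Sections IV and V use this description to solve Problem 1, and Section VI turns to detection times.

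## III. Compatibility of two data sets

Disjoint convex sets are separated by a linear functional. We show that for a matrix ellipsoid and an elementary set, a functional of rank one suffices.

**Lemma III.1 (Common maximizers).** *Let $\Sigma$ be a matrix ellipsoid and let $F$ and $G$ have $s$ columns. There are an orthonormal basis $o_1,\dots,o_s$ of $\mathbb R^s$ and a matrix $\Theta_0\in\Sigma$ that maximizes each of the functions $\Theta\mapsto(Fo_j)^\top\Theta\,Go_j$ over $\Sigma$.*

*Proof.* Put $a=L^\top F$ and $b=RG$. After subtracting its value at $Z$, the $j$th function has maximum $\|ao_j\|\|bo_j\|$, and the sum of the functions has maximum $\|ab^\top\|_*$. It suffices to find a basis with
$$\|ab^\top\|_*=\sum_j\|ao_j\|\,\|bo_j\|,\tag{7}$$
since a maximizer of the sum then maximizes every term.

We follow [12]. Suppose first that $a$ and $b$ are injective. With $N=(a^\top a)^{1/2}$, the matrix $P=N^{-1}(Nb^\top bN)^{1/2}N^{-1}$ is positive definite and satisfies $Pa^\top aP=b^\top b$. Let $(o_j)$ be an orthonormal eigenbasis of $P$, with eigenvalues $p_j$. Then $\|bo_j\|=p_j\|ao_j\|$ and $(ab^\top)(ab^\top)^\top=(aPa^\top)^2$. Hence
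$$\|ab^\top\|_*=\operatorname{tr}(aPa^\top)=\sum_jp_j\|ao_j\|^2,$$
which is (7). In general, append the rows of $\eta I_s$ to $a$ and $b$, let $\eta\to0$, and take a convergent subsequence of the bases. ∎

**Theorem III.2 (Rank-one certificates).** *A matrix ellipsoid $\Sigma$ and an elementary set (5) are disjoint if and only if there is a vector $\xi$ with $\xi^\top\mathcal L(\Theta)\xi<0$ for all $\Theta\in\Sigma$.*

*Proof.* Sufficiency is clear. If the sets are disjoint, the compact convex set $\mathcal L(\Sigma)$ misses the positive semidefinite cone. By separation, there is $P\succeq0$ with $\langle P,\mathcal L(\Theta)\rangle<0$ on $\Sigma$.

Apply Lemma III.1 to $FP^{1/2}$ and $GP^{1/2}$, and put $\xi_j=P^{1/2}o_j$. Then
$$\sum_j\xi_j^\top\mathcal L(\Theta_0)\xi_j=\langle P,\mathcal L(\Theta_0)\rangle<0.$$
Some term is negative, and $\Theta_0$ maximizes that term over $\Sigma$. ∎

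**Corollary III.3 (One multiplier is lossless for two data sets).** *Let $\Sigma^i$ satisfy Assumption 1. Let $\Sigma'=\{\Theta:(Y-\Theta H)(Y-\Theta H)^\top\preceq Q\}$, with $Q\succeq0$ and $H$ of any rank. Then $\Sigma^i\cap\Sigma'=\varnothing$ if and only if, for some $\beta>0$, no $\Theta$ satisfies*
$$(X^i_+-\Theta H^i)(X^i_+-\Theta H^i)^\top+\beta(Y-\Theta H)(Y-\Theta H)^\top\preceq Q^i+\beta Q.\tag{8}$$

*Proof.* A common point satisfies (8) for every $\beta>0$. Conversely, suppose that the sets are disjoint. Apply Theorem III.2 to
$$\mathcal L(\Theta)=\begin{bmatrix}Q&\Theta H-Y\\(\Theta H-Y)^\top&I\end{bmatrix}.$$
Writing $\xi=(v,h)$ and using the arithmetic-geometric mean inequality, we get
$$v^\top(Y-\Theta H)h>\|Q^{1/2}v\|\,\|h\|\qquad\text{for all }\Theta\in\Sigma^i.\tag{9}$$
Minimizing over (3) gives
$$v^\top(Y-ZH)h>\omega:=\|Lv\|\|RHh\|+\|Q^{1/2}v\|\|h\|.$$

Now suppose that $\Theta$ satisfies (8). Write $Y-ZH=(\Theta-Z)R^{-1}RH+(Y-\Theta H)$. The Cauchy–Schwarz inequality and (8), with the square completed, yield
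$$v^\top(Y-ZH)h\le\big(\|Lv\|^2+\beta\|Q^{1/2}v\|^2\big)^{1/2}\big(\|RHh\|^2+\beta^{-1}\|h\|^2\big)^{1/2}.$$
The infimum of the right-hand side over $\beta>0$ is $\omega$. Hence (8) has no solution for some $\beta$. ∎

Solvability of (8) is the eigenvalue condition of [1, Lemma IV.10]. Taking $\Sigma'=\Sigma^j$ gives an exact one-parameter test for disjointness of the initialization sets. Taking $\Sigma'=\Sigma_q^{\rm on}(\alpha)$ shows that the two conditions of [1, Lemma IV.9] discard the same modes.

## IV. Tests with $k$ outer approximations

### A. What $k$ sets achieve

We begin with the upper bounds. They use only sets of the form (4), selected after the data have been collected.

**Proposition IV.1 (Upper bounds on the conservatism).** *For every matrix ellipsoid, all samples and all $k\ge1$,*
$$q_{\rm ex}\le\sqrt{\min\{n,T\}}\;q_{\rm mul},\qquad q_{\rm ex}\le\sqrt{\lceil T/k\rceil}\;q_k,\qquad q_{\rm ex}\le\sqrt{6\lceil 3d/k\rceil}\;q_k.$$

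*Proof.* The minimax theorem gives
$$q_{\rm ex}^2=\min_{\Theta\in\Sigma}\max_{\alpha\in\mathcal S_T}\|E_\alpha(\Theta)\|_F^2=\max_{\alpha\in\mathcal S_T}\min_{\Theta\in\Sigma}\|E_\alpha(\Theta)\|_F^2.\tag{10}$$
Since $E_\alpha(\Theta)$ has rank at most $\min\{n,T\}$, the first bound follows.

Next, take a list of $N$ samples, with repetitions allowed. Split it into at most $k$ groups of size at most $g=\lceil N/k\rceil$, and use one set (4) per group, with equal weights on its entries. Any $\Theta$ in all these sets has $\|r_t(\Theta)\|\le\sqrt g\,q$ for every listed sample. Therefore
$$\sqrt g\,q_k\ge\min_{\Theta\in\Sigma}\ \max_{t\text{ listed}}\|r_t(\Theta)\|.$$
Listing all samples gives the second bound. For the third, we find a list of at most $3d$ samples for which the right-hand side is at least $q_{\rm ex}/\sqrt6$.

Let $\ell\le d$ be the dimension of the span of the $z_t$. If $\ell=0$, the residuals are constant and one sample suffices. Otherwise, work in that span, and choose a list of $2\ell$ samples that maximizes the determinant of $\Gamma=\sum_{\rm list}zz^\top$.

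Fix any $t$ and put $\Gamma'=\Gamma+z_tz_t^\top$. Deleting any one of the $2\ell+1$ vectors $z$ gives $(1-z^\top\Gamma'^{-1}z)\det\Gamma'\le\det\Gamma$. Summing these inequalities yields $(\ell+1)\det\Gamma'\le(2\ell+1)\det\Gamma$. Thus $1+z_t^\top\Gamma^{-1}z_t\le2$, that is, $z_tz_t^\top\preceq\Gamma$ for every $t$.

Now extend the list $\ell$ times as follows. Let $\hat\Theta$ minimize $f(\Theta)=\sum_{\rm list}\|r(\Theta)\|^2$ over $\Sigma$, and append a sample $t$ with $\|r_t(\hat\Theta)\|\ge q_{\rm ex}$. By first-order optimality and $z_tz_t^\top\preceq\Gamma$, every $\Theta\in\Sigma$ satisfies
$$f(\Theta)+\|r_t(\Theta)\|^2\ge f(\hat\Theta)+\|(\Theta-\hat\Theta)z_t\|^2+\|r_t(\Theta)\|^2\ge f(\hat\Theta)+\tfrac12q_{\rm ex}^2.$$
The last step uses $r_t(\hat\Theta)=r_t(\Theta)+(\Theta-\hat\Theta)z_t$. The final list has $3\ell$ entries and $\min_\Sigma f\ge\ell q_{\rm ex}^2/2$, as required. ∎

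### B. A family of two-mode systems

Let $S$ be the nilpotent shift, with $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. All our examples have the modes $(S,B_1)$ and $(S,B_1+C)$. Given a positive diagonal $W\in\mathbb R^{m\times m}$, put
$$\mathcal M=\{C+\Delta W:\ \|\Delta\|\le1\}\subset\mathbb R^{n\times m}.$$

**Lemma IV.2 (Prescribing the initialization set).** *Suppose that both modes are controllable and $0\notin\mathcal M$. For every $\delta>0$, there are initialization data that make the system admissible and satisfy*
$$\{[S\ \ B_1+M]:M\in\mathcal M\}\subseteq\Sigma^2\subseteq\{[A\ \ B_1+M]:\|A-S\|\le\delta,\ M\in\mathcal M\}.\tag{11}$$

*Proof.* Choose $P\succ0$ with $S^\top PS\prec\lambda^2P$. Decrease $\delta$ so that $A^\top PA\prec\lambda^2P$ whenever $\|A-S\|\le\delta$.

Both experiments have length $N=n+m(n+1)$. Put $a=q_0\sqrt N$. For mode 2, start at $(a/\delta)e_1$ and apply zero input for $n$ steps. Then, for $j=1,\dots,m$, apply $(a/W_{jj})e_j$ once, followed by $n$ zero inputs.

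Since $S^n=0$, the state or the input vanishes at every time. The Gram matrix of the state-input pairs is therefore $\operatorname{diag}(\Gamma_x,a^2W^{-2})$, with $\Gamma_x\succeq(a/\delta)^2I$. Hence $[A\ \ B_1+M]\in\Sigma^2$ exactly when
$$(A-S)\Gamma_x(A-S)^\top+a^2(M-C)W^{-2}(M-C)^\top\preceq a^2I,$$
which gives (11).

For mode 1, use the same experiment with $W$ replaced by $\eta I$, where $0<\eta<\min_{M\in\mathcal M}\|M\|$. Then $\Sigma^1\cap\Sigma^2=\varnothing$, and Definition II.3(ii) holds with $K_i=0$ and $P_i=P$. ∎

These sets do not depend on $q_0$. One may therefore take $q_0$ equal to the online bound $q$, as in [1, Theorem VI.4].

In all examples, mode 1 is active, $x(0)=0$, and the thresholds refer to mode 2. For $\Theta=[A\ \ B_1+M]$, we then have
$$r_t(\Theta)=w(t)-Mu(t)-(A-S)x(t),\qquad\|x(t)\|\le n\sup_s\|B_1u(s)+w(s)\|.\tag{12}$$
The next result reduces the failure of all outer approximations to one inequality.

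**Lemma IV.3 (Obstruction to outer approximations).** *Let (11) hold. Suppose that a norm $|\cdot|$ on $\mathbb R^m$ and a number $\gamma>0$ satisfy*
$$\|Cz\|\le\|Wz\|+\gamma|z|\qquad\text{for all }z\in\mathbb R^m.\tag{13}$$
*If $w\equiv0$, then every input sequence with $|u(t)|\le1$, of any length, gives $q_1\le\gamma$ and $q_k\le2\gamma\sqrt k$.*

*Proof.* Restrict an elementary set containing $\Sigma_q^{\rm on}$ to the systems $[S\ \ B_1+M]$. This gives an elementary set in the variable $M$, whose matrices we again call $J,F,G$.

By (12), this set contains $M=v\varphi^\top$ whenever $\|v\|\le q$ and $\varphi$ lies in the dual unit ball of $|\cdot|$. Minimizing $\xi^\top\mathcal L(v\varphi^\top)\xi$ over such $v$ and $\varphi$ gives
$$\xi^\top J\xi\ge2q\,\|F\xi\|\,|G\xi|\qquad\text{for all }\xi.\tag{14}$$

*One set.* By (13), for all $v$ and $z$,
$$\max_{M\in\mathcal M}v^\top Mz=v^\top Cz+\|v\|\|Wz\|\ge-\gamma\|v\|\,|z|.$$
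If (14) holds with $q\ge\gamma$, it follows that $\max_{M\in\mathcal M}\xi^\top\mathcal L(M)\xi\ge0$ for every $\xi$. By Theorem III.2, every elementary set that satisfies (14) with $q\ge\gamma$ meets $\mathcal M$. Together with (11), this proves $q_1\le\gamma$.

*Several sets.* Let $q\ge2\gamma\sqrt k$, and consider $k$ sets that satisfy (14), with matrices $J_j,F_j,G_j$. We show that they have a common point in $\mathcal M$.

Each $J_j$ is positive semidefinite. Since $\mathcal M$ is compact, it suffices to treat $J_j+\eta I$ for each $\eta>0$. After a congruence, we may thus assume $J_j=I$. Sets with $F_j=0$ impose no constraint. For the others, rescale $F_j$ and $G_j$ reciprocally so that $\|F_j\|=1$. These operations preserve (14).

Fix $j$ and let $\xi_0$ be a top right singular vector of $F_j$, so that $\|F_j\xi\|\ge\xi_0^\top\xi$. Take $\varphi$ in the dual unit ball with $g=G_j^\top\varphi\ne0$, and choose its sign so that $\theta=\xi_0^\top g/\|g\|\ge0$. At $\xi=\xi_0+g/\|g\|$, inequality (14) gives
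$$2(1+\theta)\ge2q\|g\|(1+\theta)^2.$$
Thus $\|G_j^\top\varphi\|\le1/q$ on the whole dual unit ball. Equivalently, $|G_j\xi|\le\|\xi\|/q$ for all $\xi$.

Put $\bar G=[G_1\ \cdots\ G_k]$. The triangle and Cauchy–Schwarz inequalities give $|\bar Gh|\le\sqrt k\,\|h\|/q$. The set $\{M:\|M\bar G\|\le\frac12\}$ is contained in each of the $k$ sets. It is elementary, with $\xi=(v,h)$, $F\xi=v$, $G\xi=\bar Gh$ and $J=\frac12I$. Moreover,
$$\xi^\top J\xi\ge\|v\|\|h\|\ge\frac q{\sqrt k}\|v\|\,|\bar Gh|\ge2\gamma\|F\xi\|\,|G\xi|.$$
By the one-set case, it meets $\mathcal M$. ∎

### C. Lower bounds for all bounded inputs

The exact test will succeed with the following inputs.

**Definition IV.4 (Sign designs).** A *$(\nu,T)$ sign design* consists of vectors $s_0,\dots,s_{T-1}\in\{-1,1\}^\nu$ and weights $\alpha\in\mathcal S_T$ with $\sum_t\alpha_ts_ts_t^\top=I_\nu$.

Recall that a Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. Any $\nu$ of its rows give a sign design with uniform weights. Hadamard matrices exist in every order $2^j$, and samples of weight zero may be added. Hence a $(\nu,T)$ design exists whenever $T\ge2^{\lceil\log_2\nu\rceil}$, and this number is less than $2\nu$.

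**Theorem IV.5 (Modes that outer approximations cannot discard).** *Let $m=n$, with mode 1 active, $x(0)=0$ and $w\equiv0$.*

*(i) For every $\varepsilon\in(0,1)$, there is an admissible two-mode system with the following properties. Every input sequence with $\|u(t)\|_\infty\le1$, of any length, gives*
$$q_1\le1+\varepsilon,\qquad q_k\le2(1+\varepsilon)\sqrt k\quad\text{for all }k.$$
*The inputs $u(t)=(s_t,0)$ from any $(\nu,T)$ sign design with $\nu\le n$ give $q_{\rm ex}\ge\sqrt\nu-\varepsilon$.*

*(ii) There are absolute constants $c,\rho>0$ and, for every $n$, an admissible two-mode system satisfying (11) with $W=\rho I$ and the following properties. Every input sequence with $\|u(t)\|_1\le1$ gives $q_k\le(4/c)\sqrt{k/n}$. The inputs $e_1,\dots,e_n$ give $q_{\rm ex}\ge\frac12$.*

*Proof.* (i) Take
$$B_1=I,\qquad\rho=(n/\varepsilon)^2,\qquad W=\operatorname{diag}(\rho,\rho^2,\dots,\rho^n),\qquad C=I+W.$$
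Both input matrices are invertible. Every $M\in\mathcal M$ has $M_{jj}=1+(1+\Delta_{jj})\rho^j\ge1$. Thus Lemma IV.2 applies, and we use it with $\delta=\varepsilon/(2n^{3/2})$.

For a sign design and any $M\in\mathcal M$,
$$\sum_t\alpha_t\|Mu(t)\|^2=\sum_{j\le\nu}\|Me_j\|^2\ge\nu.$$
Since $\|x(t)\|\le n^{3/2}$, equations (11) and (12) give $q_{\rm ex}\ge\sqrt\nu-\varepsilon$.

It remains to verify (13) for the maximum norm, with $\gamma=1+\varepsilon$. Let $\|z\|_\infty=1$ and put $\theta_j=\rho^j|z_j|/\|Wz\|\le1$. Concavity of the square root and $\|Wz\|\ge\rho\|z\|$ give
$$\|Wz+z\|-\|Wz\|\le\frac{2z^\top Wz+\|z\|^2}{2\|Wz\|}\le\sum_j\theta_j|z_j|+\frac{\sqrt n}{2\rho}.$$
Let $l$ be the largest index with $|z_l|\ge\rho^{-1/2}$. For $j>l$, we have $|z_j|<\rho^{-1/2}$. For $j<l$, we have $\theta_j\le\rho^j/\rho^{l-1/2}\le\rho^{-1/2}$. The term $j=l$ is at most one. The right-hand side is therefore at most
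$$1+\frac{(n-1)\varepsilon}n+\frac{\sqrt n\,\varepsilon^2}{2n^2}\le1+\varepsilon.$$
Lemma IV.3 completes the proof of (i).

(ii) Kashin's theorem [15] provides an absolute constant $c\in(0,1]$ and, for every $n$, a subspace of $\mathbb R^n$ of dimension at least $n/2$ on which $\|z\|_1\ge c\sqrt n\|z\|$. Let $\Pi$ be the orthogonal projector onto it, and take
$$B_1=I,\qquad\rho=12/c^2,\qquad W=\rho I,\qquad C=(\rho+1)\Pi.$$
Every $M\in\mathcal M$ has $\langle\Pi,M\rangle\ge\operatorname{rank}\Pi$, and hence $\|M\|_F^2\ge n/2$. Some column of $M$ thus has norm at least $1/\sqrt2$. Apply Lemma IV.2 with $\delta=1/(5n)$. By (12), the inputs $e_1,\dots,e_n$ give $q_{\rm ex}\ge1/\sqrt2-1/5\ge1/2$.

To verify (13), we need only consider $z$ with $\|Cz\|>\rho\|z\|$. For such $z$,
$$\|z-\Pi z\|^2\le\big((1+1/\rho)^2-1\big)\|\Pi z\|^2\le\frac{c^2}4\|\Pi z\|^2.$$
It follows that
$$\|z\|_1\ge\|\Pi z\|_1-\sqrt n\|z-\Pi z\|\ge\tfrac c2\sqrt n\|\Pi z\|.$$
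Since $\|Cz\|-\rho\|z\|\le\|\Pi z\|$, inequality (13) holds for the norm $\|\cdot\|_1$ with $\gamma=2/(c\sqrt n)$. Now apply Lemma IV.3. ∎

The first example gives the sharp constant for one set, but its initialization data are badly conditioned. The second shows that the order $\sqrt{n/k}$ persists when the uncertainty in the input matrix is a round ball. The radius of that ball is a fixed multiple of its distance from the active mode.

**Corollary IV.6 (Conservatism versus the number of sets).** *Let $m=n$ and $1\le k\le n$. Let $\kappa_k(n)$ be the supremum of $q_{\rm ex}/q_k$ over all matrix ellipsoids and all finite sets of samples with $q_{\rm ex}>0$. Then*
$$\kappa_1(n)=\sqrt n,\qquad\tfrac12\sqrt{n/k}\le\kappa_k(n)\le7\sqrt{n/k}.$$

*Proof.* For the lower bounds, take $\nu=n$ and let $\varepsilon\to0$ in Theorem IV.5(i). The upper bounds follow from Proposition IV.1, since $q_{\rm mul}\le q_1$ and $6\lceil6n/k\rceil\le42n/k$. ∎

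**Remark IV.7 (Detection phases that never end).** In the system of Theorem IV.5(i), let $1+\varepsilon\le q<(\sqrt n-\varepsilon)/2$. Under any noise bounded by $q$, a sign design with $\nu=n$ gives $\|x(t)\|\le2n^{3/2}$. By (12), $q_{\rm ex}\ge\sqrt n-q-\varepsilon>q$. The exact test is thus guaranteed to finish in fewer than $2n$ steps.

With zero noise, no test based on one convex QMI ever finishes, whichever inputs with $\|u(t)\|_\infty\le1$ are applied. Such a test admits no finite bound on the length of the detection phase, which [1, Lemma VI.3] requires. •

**Remark IV.8 (Avoiding the loss).** By (10), a single set $\{\Theta:\|E_\alpha(\Theta)\|_F\le q\}$ with suitable weights is as strong as the exact test. The loss therefore comes from the matrix structure of a QMI. Frobenius-norm descriptions, studied for control design in [7], are not subject to Theorem IV.5. •

## V. Exact conservatism of the multiplier test

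Detection phases are meant to be short, so we now fix the number of samples. Let $\kappa(n,T)$ be the supremum of $q_{\rm ex}/q_{\rm mul}$ over all input dimensions, all matrix ellipsoids and all sets of $T$ samples with $q_{\rm ex}>0$. Sign designs turn out to be necessary for the extremal behavior.

**Theorem V.1 (Worst case of the multiplier test).** *Let $\nu=\min\{n,T\}$. Then*
$$\sqrt{\nu/2}<\kappa(n,T)\le\sqrt\nu,$$
*and $\kappa(n,T)=\sqrt\nu$ if and only if a $(\nu,T)$ sign design exists. In that case, the supremum is approached along trajectories of admissible two-mode systems. In particular:*

*(i) if $T\ge2n$, then $\kappa(n,T)=\sqrt n$;*

*(ii) if $T\le n$, then $\kappa(n,T)=\sqrt T$ if and only if a Hadamard matrix of order $T$ exists.*

The proof is in the Appendix. For example, $\kappa(2,2)=\sqrt2$, so one initialization set and two online samples already break the losslessness of Corollary III.3. Also, $\kappa(3,3)<\sqrt3$, whereas $\kappa(4,4)=2$. The Hadamard conjecture is equivalent to the statement that $\kappa(4j,4j)=2\sqrt j$ for all $j\ge1$.

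**Remark V.2 (Uniform weights).** The proof of Proposition IV.1 shows that uniform weights lose at most a factor $\sqrt T$. If $T\le n$ is the order of a Hadamard matrix, Theorem IV.5(i) shows that the best elementary set can lose as much. For such $T$, the test in [1, Algorithm 2] is worst-case optimal among all tests with one convex QMI. •

## VI. Detection time under random noise

The preceding examples use a particular noise sequence. We now show that under independent random noise, the multiplier test can also be much slower than the exact test. This result is specific to the multiplier test and makes no claim about arbitrary elementary sets.

**Theorem VI.1 (Exponential delay).** *For every $n$, there is an admissible two-mode system with $m=1$ and the following properties. Let mode 1 be active, $x(0)=0$ and $q=1$, and let the $w(t)$ be independent and uniform on the unit sphere.*

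*(i) With $u\equiv1$, the expected number of samples until the exact test discards mode 2 is at most $256$.*

*(ii) For any inputs with $|u(t)|\le1$, even if they depend on the noise, the multiplier test discards mode 2 within $T$ samples with probability at most $2Te^{-n/32}$.*

*Proof.* Take $B_1=e_1$, $C=\frac23e_1$ and $W=\frac13$. Both modes are controllable, and every $M\in\mathcal M$ has $\|M\|\ge\frac13$. Apply Lemma IV.2 with $\delta$ such that $(1+2n\delta)^2<1+\frac1{36}$. By (12), $\|x(t)\|\le2n$.

(i) Consider a block of 128 samples, with mean noise $\bar w$. Suppose that some $[A\ \ e_1+M]\in\Sigma^2$ is consistent with the block. Then $\|w(t)-M\|\le1+2n\delta$ throughout the block. Squaring and averaging gives $\|M\|^2-2M^\top\bar w<\frac1{36}$.

If $\|\bar w\|\le\frac18$, the left-hand side is at least $\frac13(\frac13-\frac14)=\frac1{36}$, a contradiction. Since $\mathbb E\|\bar w\|^2=\frac1{128}$, Markov's inequality gives $\|\bar w\|\le\frac18$ with probability at least $\frac12$. These events are independent for disjoint blocks, so the expected number of blocks needed is at most two.

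(ii) A uniform point $w$ on the unit sphere satisfies $\mathbb P(e_1^\top w>s)\le e^{-ns^2/2}$ for $0\le s<1$ [18, Lemma 2.2]. With probability at least $1-2Te^{-n/32}$, we therefore have $|e_1^\top w(t)|\le\frac14$ for all $t<T$. On this event,
$$\big\|w(t)\pm\tfrac23e_1\big\|^2\le1+\tfrac13+\tfrac49=\big(\tfrac43\big)^2.$$

Suppose that the multiplier test discards mode 2 on this event. By (9), there is a unit vector $v$ with $\|E_\alpha(\Theta)^\top v\|>1$ on $\Sigma^2$. Hence $\max_t|v^\top r_t(\Theta)|>1$ for every $\Theta\in\Sigma^2$.

Choose $M=\frac23e_1+\tau v$, with $|\tau|\le\frac13$, such that $|v^\top M|=\max\{0,\frac23|v_1|-\frac13\}$. Then $\Theta=[S\ \ e_1+M]$ belongs to $\Sigma^2$, and for all $t<T$,
$$|v^\top r_t(\Theta)|\le|v^\top w(t)|+|v^\top M|\le\max\Big\{1,\ \max_\pm\big\|w(t)\pm\tfrac23e_1\big\|-\tfrac13\Big\}=1.$$
This is a contradiction. ∎

## VII. Conclusions

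We have quantified the conservatism of QMI-based mode detection, measured in the online noise bound with a fixed, bounded initialization set. One multiplier is exact for two energy-bounded data sets. With sample-wise bounds and unrestricted data length, the multiplier test of [1] loses a factor $\sqrt n$ in the worst case, and no other single convex QMI improves on this. For systems with $n$ inputs, $k\le n$ sets reduce the loss only to order $\sqrt{n/k}$.

Three questions remain open: the exact constant for $k\ge2$, the value of $\kappa(n,T)$ when no sign design exists, and the sharp dependence on the number of inputs. Our examples are open-loop stable, which keeps the state bounded during long detection phases. The effect of the same loss on the closed-loop performance of unstable plants also remains to be determined.

## Appendix: Proof of Theorem V.1

The upper bound is in Proposition IV.1. If a $(\nu',T)$ sign design exists with $\nu'\le n$, then Theorem IV.5(i) and $q_{\rm mul}\le q_1$ give $\kappa(n,T)\ge\sqrt{\nu'}$, through admissible systems. Taking $\nu'=\nu$ proves sufficiency. Taking for $\nu'$ the largest power of two not exceeding $\nu$ proves $\kappa(n,T)>\sqrt{\nu/2}$.

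For necessity, we first bound $q_{\rm ex}/q_{\rm mul}$ by a continuous function on a compact set that depends only on $\nu$ and $T$. We then examine when that function reaches $\sqrt\nu$.

*1) Decomposing an exact certificate.* Scale the samples so that $q_{\rm ex}=1$, and let $(\Theta^*,\alpha)$ be a saddle point of (10). Then $E^*=E_\alpha(\Theta^*)$ has Frobenius norm one and is the point of least norm in the convex set $E_\alpha(\Sigma)$. Therefore
$$\langle E^*,E_\alpha(\Theta)\rangle\ge1\qquad\text{for all }\Theta\in\Sigma.$$

Take a singular value decomposition $E^*=U\Lambda V^\top$. Here $U\in\mathbb R^{n\times\nu}$ and $V\in\mathbb R^{T\times\nu}$ have orthonormal columns, and $\Lambda\succeq0$ is diagonal with $\operatorname{tr}\Lambda^2=1$. Let $D=\operatorname{diag}(\sqrt{\alpha_t})$, and apply Lemma III.1 to
$$F=U\Lambda^{1/2},\qquad G=[z_0\ \cdots\ z_{T-1}]\,DV\Lambda^{1/2}.$$
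Put $v_j=U\Lambda^{1/2}o_j$ and $h_j=V\Lambda^{1/2}o_j$. Then $E^*=\sum_jv_jh_j^\top$, and $\Theta_0$ minimizes every function $v_j^\top E_\alpha(\Theta)h_j$ over $\Sigma$. Thus
$$1\le\langle E^*,E_\alpha(\Theta_0)\rangle=\sum_{j=1}^\nu\min_{\Theta\in\Sigma}v_j^\top E_\alpha(\Theta)h_j.\tag{15}$$

*2) Bounding each term.* Fix $j$ and put $a=Dh_j$. If $a=0$, the $j$th term vanishes. Otherwise, let $\beta_t=|a_t|/\|a\|_1$. By (6), some $\Theta\in\Sigma$ has $\|E_\beta(\Theta)\|\le q_{\rm mul}$. For this $\Theta$,
$$v_j^\top E_\alpha(\Theta)h_j=\sum_ta_tv_j^\top r_t(\Theta)\le\|a\|_1\Big(\sum_t\beta_t\big(v_j^\top r_t(\Theta)\big)^2\Big)^{1/2}\le q_{\rm mul}\|v_j\|\,\|a\|_1.$$
Combine this with (15), and use $\|v_j\|=\|h_j\|=\|\Lambda^{1/2}o_j\|$ and the Cauchy–Schwarz inequality. We obtain
$$\frac{q_{\rm ex}}{q_{\rm mul}}\le\Phi:=\sum_j\|h_j\|\,\|Dh_j\|_1\le\sum_j\|h_j\|^2=\operatorname{tr}\Lambda\le\sqrt\nu.\tag{16}$$

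*3) The case of equality.* The quantity $\Phi$ is a continuous function of $(\alpha,\Lambda,V,o_1,\dots,o_\nu)$. These variables range over a compact set that depends only on $\nu$ and $T$, and the last two inequalities of (16) hold on all of it. If $\kappa(n,T)=\sqrt\nu$, then $\Phi=\sqrt\nu$ at some point of this set.

At that point, $\operatorname{tr}\Lambda=\sqrt\nu$ forces $\Lambda=I/\sqrt\nu$. Hence the vectors $h_j/\|h_j\|=Vo_j$ are orthonormal. Equality in $\|Dh_j\|_1\le\|h_j\|$ forces $|(Vo_j)_t|=\sqrt{\alpha_t}$ for all $j$ and $t$. Write $(Vo_j)_t=\sqrt{\alpha_t}\,(s_t)_j$ with $(s_t)_j\in\{-1,1\}$, choosing the sign freely where $\alpha_t=0$. Orthonormality now reads $\sum_t\alpha_ts_ts_t^\top=I_\nu$, so a $(\nu,T)$ sign design exists.

Statement (i) follows from the designs described after Definition IV.4. For (ii), a $(T,T)$ design makes the square matrix with columns $\sqrt{\alpha_t}s_t$ orthogonal. Its columns then have unit norm, so $\alpha_t=1/T$ and $[s_0\ \cdots\ s_{T-1}]$ is a Hadamard matrix. Conversely, every Hadamard matrix of order $T$ is such a design. ∎
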